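# Lexicographic Max-Ordering for Spanning Trees – How Far the Factorial Bound Can Be Improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehrgott's algorithm for lexicographic max-ordering with $Q$ bottleneck objectives solves on the order of $Q!$ subproblems in the worst case. We ask whether the exponent of $Q!$ can be lowered for spanning trees in graphs with at most $Q^c$ edges, where $c$ is fixed. Section 1 gives the framework and the results.

In Section 2 we construct, for large $c$, series-parallel graphs of this size with $(Q!)^{1-O(1/\log c)}$ different optimal objective vectors.

Section 3 deals with algorithms. Under the Strong Exponential Time Hypothesis (SETH), $(Q!)^{1-O(1/\log c)}$ is also a lower bound on the running time. On the other hand, for every $c$ there is a $\delta>0$ such that there are only $O((Q!)^{1-\delta})$ optimal vectors, and we compute them deterministically within this time bound. For paths in acyclic digraphs with $Q^5$ arcs no such saving is possible under SETH.

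## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges, parallel edges being allowed, and let $w:E\to\mathbb N_0^Q$. A spanning tree $F$ has the bottleneck objective values $f_q(F)=\max_{e\in F}w_q(e)$, $q=1,\dots,Q$. Inequalities between vectors are componentwise, and $\log$ has base 2. By $G(x)$ we denote the spanning subgraph formed by the edges with $w(e)\le x$. A tree with $f(F)\le x$ exists if and only if $G(x)$ is connected.

**Definition 1**

1. *A* pareto vector *is a minimal $x$ for which $G(x)$ is connected.*
2. *Let $\Theta(x)$ be $x$ sorted in nonincreasing order. A* lex-MO solution *is a tree $F$ that minimizes $\Theta(f(F))$ lexicographically. We then call $f(F)$ an* optimal vector.

All optimal vectors are rearrangements of one another, so there are at most $Q!$ of them. Ehrgott [4, Algorithm 2] searches through these rearrangements. His method works for any family of feasible sets, and he illustrates it on spanning trees.

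Gorski, Klamroth and Ruzika [6] generate all pareto vectors of bottleneck problems, in polynomial time for fixed $Q$. For weights 0 and 1 our problem contains the NP-hard minimum labeling spanning tree problem [3], but $2^Q$ connectivity tests suffice in that case. Hardness results for ordered weighted averages of bottleneck objectives are given in [10], and conditional lower bounds of the form $2^{\Omega(k\log k)}$ for other permutation problems in [12] and [13]. We know of no earlier result that lowers the exponent of $Q!$ for all graphs with at most $Q^c$ edges, or that limits how far it can be lowered.

For an integer $b\ge2$ let
$$\kappa(b)=\frac{\ln b!}{b\ln b},\qquad\text{so that}\qquad \kappa(2)=\tfrac12,\quad \kappa(b)\ge1-\frac1{\ln b}.$$
We prove the following.

1. *Examples and lower bounds.* For fixed $b$, series-parallel graphs with at most $Q^{b+1}$ edges can have $(Q!)^{\kappa(b)-o(1)}$ optimal vectors (Theorem 1). Under SETH, time $O((Q!)^{\kappa(b)-\varepsilon})$ is impossible for graphs with at most $Q^{2b+3}$ edges (Theorem 2). Hence SETH excludes time $(Q!)^{1-\varepsilon}m^{O(1)}$ for every $\varepsilon>0$.

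2. *The degree of the polynomial has to grow.* For every $c$ there is a $\delta(c)>0$ such that graphs with at most $Q^c$ edges have $O((Q!)^{1-\delta(c)})$ optimal vectors, computable within the same time bound (Theorem 5). In particular, every family with $(Q!)^{1-o(1)}$ optimal vectors has superpolynomial size.

3. *Paths behave differently.* Acyclic digraphs with $O(Q^3)$ arcs can have $Q!$ optimal vectors, and SETH excludes any saving in the exponent for $Q^5$ arcs (Proposition 4).

Thus the best saving in the exponent is positive for every $c$ and tends to zero as $c$ grows. This holds unconditionally for the number of optimal vectors and under SETH for the running time. We do not determine the rate: our $\delta(c)$ is far smaller than $1/\log c$.

**Example 1** *Let $Q=4$ and join the four graphs of Table 1 in series. An edge with label $q$ has the stated weight in criterion $q$ and weight 0 in the other criteria.*

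| Part | Edges | Weight |
|---|---|---|
| $\Gamma_1$ | four parallel edges with labels 1, 2, 3, 4 | 4 |
| $\Gamma_2$ | parallel edges 1, 2 in series with parallel edges 3, 4 | 3 |
| $\Gamma_3$ | the path 1, 2 in parallel with the path 3, 4 | 2 |
| $\Gamma_4$ | the path 1, 2, 3, 4 | 1 |

Table 1: The graph of Example 1

*The optimal vectors are the 16 permutations of $(4,3,2,1)$ in which exactly one of the values 4 and 3 occurs among the first two criteria.*

## 2 Graphs with Many Lexicographic Max-Ordering Solutions

We want to express by connectivity that at least $j$ criteria have a large value. It is easy to make two given vertices connected in exactly that case. The difficulty is that all auxiliary vertices must be connected as well.

**Definition 2** *A* network *is a series-parallel graph with two terminals. Suppose that some of its edges are present. The network is* clean *if present edges join every vertex to a terminal. A clean network has* value *1 if its terminals are joined to each other, and value 0 otherwise.*

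A network is connected exactly if it is clean with value 1. A parallel composition is clean exactly if all parts are clean, and its value is then the maximum of their values. A series composition is clean exactly if all parts are clean and at most one has value 0. Its value is then the minimum.

Let $\Delta_1,\dots,\Delta_b$ be networks and $1\le s\le b$. For every set of $b-s+1$ of these networks, put copies of its members in parallel. Let $T_s(\Delta_1,\dots,\Delta_b)$ be the series composition of all these bundles. It consists of at most $b2^{b-1}\le b^b$ copies, and of two copies if $b=2$.

**Proposition 1** *$T_s(\Delta_1,\dots,\Delta_b)$ is clean if and only if all $\Delta_i$ are clean and at least $s-1$ of them have value 1. Its value is then 1 if and only if at least $s$ of them have value 1.*

**Proof:**
Every $\Delta_i$ occurs in some bundle, so all of them must be clean. If $u$ of them have value 0, then $\binom{u}{b-s+1}$ bundles have value 0. This number is 0 for $u\le b-s$, is 1 for $u=b-s+1$, and is at least 2 for larger $u$. □

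Let $N=b^d$ with $d\ge1$, and regard $N$ criteria as the leaves of a complete $b$-ary tree of depth $d$. For a set $R$ of criteria let $R(v)$ be the number of its members at or below node $v$. Call $R$ *balanced* if $|R(u)-R(u')|\le1$ for all siblings $u,u'$.

Fix $j\in\{1,\dots,N\}$. We assign numbers $a_v$ from the top down, beginning with $a_{\rm root}=j$. At an inner node write
$$a_v=(r-1)b+s_v,\qquad 1\le s_v\le b,$$
and put $a_u=r$ for all children $u$. Every leaf receives the number 1.

For a leaf $q$ let $\Gamma_j(q)$ be a single edge with label $q$. For an inner node with children $u_1,\dots,u_b$ let
$$\Gamma_j(v)=T_{s_v}\bigl(\Gamma_j(u_1),\dots,\Gamma_j(u_b)\bigr).$$
The network $\Gamma_j=\Gamma_j({\rm root})$ has at most $N^b$ edges, and $N$ edges if $b=2$.

**Proposition 2** *Let exactly the edges with labels in $R$ be present.*

1. *If $\Gamma_j$ is connected, then $|R|\ge j$.*
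2. *If $|R|=j$, then $\Gamma_j$ is connected if and only if $R$ is balanced. In that case all $\Gamma_j(v)$ are clean, and at every inner node their values $\chi_v$ satisfy*
$$\sum_{u\text{ child of }v}\chi_u=s_v-1+\chi_v.\tag{1}$$

**Proof:**
Let $\Gamma_j$ be connected. By Proposition 1 all $\Gamma_j(v)$ are clean, and (1) holds with "$\ge$". Put $\xi_v=R(v)-(a_v-1+\chi_v)$. At a leaf, $\xi_v=0$. At an inner node, $\xi_v$ is the sum of the $\xi_u$ over its children plus the slack in (1). Hence $|R|-j=\xi_{\rm root}$ is the sum of all slacks, which proves the first claim.

If moreover $|R|=j$, then all slacks and all $\xi_v$ vanish. This gives (1) and $R(v)\in\{a_v-1,a_v\}$ for all $v$. Siblings have the same number $a_v$, so $R$ is balanced.

Conversely, let $R$ be balanced with $|R|=j$. Going down the tree we obtain $R(v)\in\{a_v-1,a_v\}$ for all $v$. The number of children with $R(u)=a_u$ is $s_v-1$ in the first case and $s_v$ in the second. Going up again, Proposition 1 shows that $\Gamma_j(v)$ is clean and has value 1 exactly if $R(v)=a_v$. This holds at the root. □

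Let $G_N$ be the series composition of $\Gamma_1,\dots,\Gamma_N$. An edge of $\Gamma_j$ with label $q$ gets weight $N+1-j$ in criterion $q$ and weight 0 otherwise. In $G_N(x)$ the labels present in $\Gamma_j$ are
$$R_j(x)=\{q:x_q\ge N+1-j\}.$$
A permutation $x$ of $(N,\dots,1)$ is *balanced* if all $R_j(x)$ are balanced. These permutations are known in discrepancy theory, where they describe the $(0,d,2)$-nets in base $b$ [14].

**Theorem 1** *Let $b\ge2$.*

1. *The optimal vectors of $G_N$ are exactly the balanced permutations, and there are $N^{\kappa(b)N}$ of them.*
2. *For fixed $b$ and $Q\to\infty$ there are series-parallel graphs with at most $Q^{b+1}$ edges and $(Q!)^{\kappa(b)-o(1)}$ optimal vectors. For $b=2$, at most $Q^2$ edges are needed.*

**Proof:**

1. By Proposition 2 every tree satisfies $\Theta(f(F))\ge(N,\dots,1)$. For a permutation $x$, the graph $G_N(x)$ is connected exactly if $x$ is balanced, and every tree in it then has $f(F)=x$. This identifies the optimal vectors.

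   To count them, list the criteria by decreasing $x_q$. At each inner node record the sequence of children to which its leaves belong, in the order of this list. These sequences determine $x$ and can be chosen independently. The permutation is balanced exactly if each sequence is a concatenation of permutations of the $b$ children. On each of the $d$ levels the sequences have total length $N$. This gives $(b!)^{dN/b}=N^{\kappa(b)N}$ choices.

2. Let $N$ be the largest power of $b$ not exceeding $Q/\log Q$. Put $g=\lfloor Q/N\rfloor$ copies of $G_N$ in series, on disjoint blocks of criteria, and give the remaining criteria weight 0. The optimal vectors consist of a balanced permutation in each block. Their number is $N^{\kappa(b)Ng}=(Q!)^{\kappa(b)-o(1)}$. □

On $G_N$ every optimal vector gives a different subproblem in the last iteration of Ehrgott's algorithm. The choice $b=Q$, $d=1$ makes all $Q!$ permutations optimal, with $Q2^{Q-1}$ edges.

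An edge can test $x_q\ge y$. On balanced permutations we can also test $x_q=y$. The idea is that of Berkowitz's pseudo-complements [2], but the networks have to remain clean.

**Proposition 3** *For every criterion $q$ and every $y\in\{1,\dots,N\}$ there is a network with at most $N^{2b}+1$ edges, each with one nonzero weight, with the following property. If $x$ is a balanced permutation and exactly the edges with $w(e)\le x$ are present, then the network is clean, and it has value 1 exactly if $x_q=y$.*

**Proof:**
For $y=N$ take one edge of weight $N$ in criterion $q$. Otherwise let $j=N-y$, and consider the weighted networks $\Gamma_j(v)$ with their values $\chi_v$. We construct clean networks $\bar\Gamma(v)$ of value $1-\chi_v$.

At the root take one edge of weight $N+1$ in some criterion. This edge is absent. For a child $u$ of $v$, let $\bar\Gamma(u)$ be $T_{s_v}$ applied to $\bar\Gamma(v)$ and the networks $\Gamma_j(u')$ of the $b-1$ siblings of $u$. By (1), the number of arguments with value 1 is
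$$(1-\chi_v)+(s_v-1+\chi_v-\chi_u)=s_v-\chi_u.$$
So $\bar\Gamma(u)$ is clean with value $1-\chi_u$, by Proposition 1.

The network $\bar\Gamma(q)$ has at most $(b^b)^dN^b=N^{2b}$ edges, and it has value 1 exactly if $x_q\le y$. Put it in series with an edge of weight $y$ in criterion $q$. At most one of the two parts has value 0. □

## 3 Algorithms

Only the order of the weights matters. We assume that they have been sorted and replaced by their ranks.

### 3.1 Lower bounds

We use SETH [8] in the form given by the sparsification lemma [9]. For every $\varepsilon>0$ there are $k$ and $C$ such that no deterministic algorithm decides satisfiability of $k$-CNF formulas with $\nu$ variables and at most $C\nu$ clauses in time $O(2^{(1-\varepsilon)\nu})$.

**Theorem 2** *Assume SETH, and let $b\ge2$ and $0<\varepsilon<\kappa(b)$. No deterministic algorithm finds a lex-MO spanning tree in time $O((Q!)^{\kappa(b)-\varepsilon})$ for all graphs with at most $Q^{2b+3}$ edges. This holds even for series-parallel graphs with one nonzero weight per edge.*

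**Proof:**
Write $\kappa=\kappa(b)$. Fix $k$ and $C$, and take a formula as above with $\nu$ large. Let $N$ be the largest power of $b$ not exceeding $\nu/\log^2\nu$, and put
$$\lambda=\lfloor\log N\rfloor,\qquad g=\lceil\nu/(\lambda N)\rceil,\qquad Q=gN.$$
Then $g=O(\log\nu)$ and $Q\log Q=(1+o(1))\nu$.

Distribute the variables among the criteria, at most $\lambda$ to each. Given a shift $\sigma\in\mathbb Z_N^Q$, a vector $x\in\{1,\dots,N\}^Q$ *encodes* the assignment in which the variables of criterion $q$ are the last binary digits of $(x_q+\sigma_q)\bmod N$.

For each clause, take the networks of Proposition 3 for all pairs $(q,y)$ such that $x_q=y$ makes a literal of the clause true, and put them in parallel. Let $G_\sigma$ be the series composition of these clause networks and of $g$ copies of $G_N$ on disjoint blocks of criteria. Its number of edges is at most
$$QN^b+C\nu kN(N^{2b}+1)\le Q^{2b+3}.$$
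By Theorem 1 and Proposition 3, $G_\sigma$ has the same lex-MO value as the $g$ copies alone if and only if some vector made of $g$ balanced permutations encodes a satisfying assignment.

It remains to choose the shifts. A random translate of the set of balanced permutations covers, on average, a fraction $N^{-(1-\kappa)N}$ of any subset of $\mathbb Z_N^N$. The greedy method therefore finds a set $\Sigma$ of at most $1+N^{(1-\kappa)N}N\ln N$ shifts whose translates cover $\mathbb Z_N^N$. It takes time $N^{O(N)}=2^{o(\nu)}$.

Every assignment is now encoded by balanced permutations for some $\sigma\in\Sigma^g$. Solving these $2^{(1-\kappa+o(1))\nu}$ instances with the supposed algorithm decides the formula in time $2^{(1-\varepsilon+o(1))\nu}$. As $k$ and $C$ were arbitrary, this contradicts SETH. □

In the next result the feasible sets are the directed paths between two given vertices.

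**Proposition 4** *There are acyclic digraphs with $O(Q^3)$ arcs and $Q!$ optimal vectors. Under SETH, for no $\varepsilon>0$ can a lex-MO path be found deterministically in time $O((Q!)^{1-\varepsilon})$ in all acyclic digraphs with at most $Q^5$ arcs.*

**Proof:**
Given criteria $q_1,\dots,q_h$ and $j\le h$, take vertices $(i,a)$ with $0\le i\le h$ and $0\le a\le j$. Add arcs $(i-1,a)\to(i,a)$ of weight zero and arcs $(i-1,a-1)\to(i,a)$ with label $q_i$. A path from $(0,0)$ to $(h,j)$ with labels in $R$ exists exactly if $R$ contains at least $j$ of the given criteria.

Use this digraph, on all $N$ criteria, in place of $\Gamma_j$. Then all $N!$ permutations are optimal, and $N=Q$ gives the first claim.

For a permutation $x$ we have $q\notin R_j(x)$ exactly if $R_j(x)$ contains $j$ other criteria. So the same digraph on the other $N-1$ criteria replaces $\bar\Gamma(q)$. The proof of Theorem 2 now applies with all permutations in place of the balanced ones. Since $N^N/N!\le e^N$, it produces $2^{o(\nu)}$ instances, each with $O(Q^4\log Q)$ arcs. □

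### 3.2 Few nonzero weights per edge

We return to spanning trees and first compute the pareto vectors in a special case. Fix $k,c\ge1$. In this subsection there are $t\ge1$ criteria, $L=2^l$, and $n\le L^c$. The weights are scaled to lie in $\{0,1/L,\dots,(L-1)/L\}$, and every edge has at most $k$ nonzero weights. All constants will be independent of $t$ and $l$.

We shall show that the pareto vectors, apart from a short list, lie in a set of small volume. The argument narrows down a random point step by step. Whenever the point looks locally uniform, a small amount of further information merges a constant fraction of the components of the graph. This can happen only $O(\log n)$ times. Most of the narrowing must therefore take place where the point is not uniform, and that forces small volume.

The merging argument goes back to Borůvka's algorithm; see [5] for contraction and sampling of groups of edges. Measuring the progress of conditioning by entropy is familiar from [15].

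We need two probabilistic facts. Let $K<N_q\le2K$ for $q=1,\dots,t$, and let $Y$ be uniform on $\prod_q\{0,\dots,N_q-1\}$. A random vector $X$ in this set is *$J$-uniform* if $X_S$ and $Y_S$ have total variation distance at most $1/K$ for every set $S$ of at most $J$ coordinates.

A *$k$-condition* is a disjunction of terms. Each term is a conjunction of at most $k$ inequalities $X_q\ge j$ in distinct coordinates, with $1\le j\le N_q-1$. The first fact is a standard argument, cf. [1].

**Proposition 5** *For all $k$, $K$ and $\eta>0$ there is a $J\ge1$ such that*
$$|\Pr(\varphi(X))-\Pr(\varphi(Y))|\le\eta+1/K$$
*for every $k$-condition $\varphi$ and every $J$-uniform $X$.*

**Proof:**
By induction on $k$ we find a set $S$, of size bounded in terms of $k,K,\eta$, such that $Y_S$ determines $\varphi(Y)$ with probability at least $1-\eta$. This is trivial if $\varphi$ is constant, in particular for $k=0$.

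Choose $r$ with $(1-(2K)^{-k})^r\le\eta$. If $\varphi$ has $r$ terms on pairwise disjoint coordinates, take their coordinates. Otherwise some set $S_0$ of fewer than $kr$ coordinates meets every term. Each of the at most $(2K)^{kr}$ assignments to $S_0$ leaves a $(k-1)$-condition. Take the union of $S_0$ and the sets obtained for these conditions.

Thus $\varphi$ lies between two events that depend only on $S$ and whose probabilities under $Y$ differ by at most $\eta$. Under $X$ each of these probabilities changes by at most $1/K$. □

Let $\varphi^+$ arise from $\varphi$ by replacing each bound $j$ by $\max\{1,j-1\}$.

**Proposition 6** *For all $k$ and $\varepsilon>0$ there is an $\eta\in(0,1)$ such that every sufficiently large $K$ admits a $J\ge1$ with the following property. There are random sets $P_q$ with $1\in P_q\subseteq\{1,\dots,N_q-1\}$ for which statements 1 and 2 hold for every $J$-uniform $X$ independent of them.*

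*Divide $\{0,\dots,N_q-1\}$ into intervals starting at 0 and at the points of $P_q$. Let $I_q$ be the interval containing $X_q$, and let $Z_q=\min I_q$.*

1. *$\mathbb E\sum_q\ln(N_q/|I_q|)\le\varepsilon t$.*
2. *If $\varphi$ is a $k$-condition and $\varphi^+(X)$ fails with probability at most $\eta$, then $\varphi(Z)$ fails with probability at most $1/4$.*

**Proof:**
Let $0<\beta\le1/16$ and $K\ge1/\beta$. Choose the sets independently. With probability $\beta$, the set $P_q$ consists of all numbers $2^i$ and $N_q-2^i$ in $\{1,\dots,N_q-1\}$. Otherwise it consists of the numbers $2^i\le2\beta N_q$, $i\ge0$.

1. For $X=Y$, the expectation of $\ln(N_q/|I_q|)$ given $P_q$ is the entropy of the partition. The first kind of partition is the common refinement of two geometric partitions and has entropy $O(1)$. The second kind has one interval of probability at least $1-2\beta$, and the other lengths grow geometrically. Its entropy is $O(\beta\log(1/\beta))$. Fix $\beta$, depending only on $\varepsilon$, so that the average entropy is at most $\varepsilon/2$. Passing from $Y$ to $X$ adds at most $\ln(2K)/K\le\varepsilon/2$ per coordinate.

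2. Let $\tilde Z$ be obtained from $Y$ as $Z$ is from $X$, and put $M=\lceil8/\beta^2\rceil$. For $1\le j<N_q$ and $a=\max\{1,j-1\}/N_q$ we claim
$$\Pr(\tilde Z_q<j)^M\le a=\Pr\bigl(Y_q<\max\{1,j-1\}\bigr).\tag{2}$$

   If $j\le\beta N_q$, then $P_q$ contains a power of two in $[j,2j)$. So $\Pr(\tilde Z_q<j)\le4a$, and $(4a)^2\le a$ because $a\le1/16$.

   If $j>\beta N_q$, then $a>\beta/2$. With probability at least $\beta$, the set $P_q$ contains a point $N_q-2^i\ge j$ with $2^i\ge(N_q-j)/2\ge N_q(1-a)/4$. Hence the left side of (2) is at most
$$\exp(-M\beta(1-a)/4)\le\exp(-(1-a)/a)\le a.$$

   Let $Z^*$ be the componentwise maximum of $M$ independent copies of $\tilde Z$. By (2) we can couple $Z^*$ and $Y$, coordinate by coordinate, so that $Y_q\ge\max\{1,j-1\}$ implies $Z_q^*\ge j$ for all $j<N_q$. Then $\varphi^+(Y)$ implies $\varphi(Z^*)$.

   Now take $kM$ independent vectors whose coordinates are independent and have as distribution functions the $k$-th roots of those of the $\tilde Z_q$. The maximum of any $k$ of them is distributed like $\tilde Z$, and the maximum of all of them like $Z^*$. As terms have at most $k$ inequalities, $\varphi$ fails at the overall maximum exactly if it fails at each of the $h=\binom{kM}{k}$ partial maxima. By Harris' inequality [7], decreasing events of independent variables are positively correlated. Therefore
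$$\Pr(\neg\varphi(\tilde Z))^h\le\Pr(\neg\varphi(Z^*))\le\Pr(\neg\varphi^+(Y)).$$

   Put $\eta=8^{-h}/3$, let $K\ge1/\eta$, and take $J$ from Proposition 5. The hypothesis gives $\Pr(\neg\varphi^+(Y))\le3\eta$, so $\Pr(\neg\varphi(\tilde Z))\le1/8$. For fixed sets $P_q$, the statement $\varphi(Z)$ is a $k$-condition in $X$. Proposition 5 yields $\Pr(\neg\varphi(Z))\le1/8+2\eta\le1/4$. □

The set of small volume will be found by a linear program in the style of Sherali and Adams [16].

A *cell* of *type* $(l_1,\dots,l_t)$ is a product of intervals $[i_q2^{-l_q},(i_q+1)2^{-l_q})\subseteq[0,1)$ with integers $i_q,l_q\ge0$. Its *depth* is $\sum_ql_q$. We write $z(A)$ for the lower corner of a product $A$ of intervals, and $\partial U$ for the set of edges leaving $U\subset V$.

**Definition 3** *For $H\le tl$, let $\mathcal C$ be the set of cells of depth at most $H$ with all $l_q\le l$. Let $\mathcal K$ consist of the vertex sets of the components of the disconnected graphs among the $G(z(A))$, $A\in\mathcal C$.*

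*The* cell program *has nonnegative variables $p(A)$ and $p(A,U,e)$ for $A\in\mathcal C$, $U\in\mathcal K$, $e\in\partial U$. It maximizes $p([0,1)^t)$ subject to:*

- *(a) $p(\cdot)$ and each $p(\cdot,U,e)$ are additive when a cell is halved into two cells of $\mathcal C$;*
- *(b) $\sum_{e\in\partial U}p(A,U,e)=p(A)$;*
- *(c) $p(A,U,e)=0$ unless $w(e)\le x$ for some $x\in A$;*
- *(d) $p(A)=0$ if $G(z(A))$ is connected;*
- *(e) $p(A)\le\operatorname{vol}A$.*

There are at most $\Lambda=(l+1)^t$ types, so $|\mathcal C|\le\Lambda2^H$ and $|\mathcal K|\le n|\mathcal C|$. Linear programs are solvable in polynomial time [11]. Hence the cell program can be set up and solved in time $(|\mathcal C|nmtl)^{C_0}$ for an absolute constant $C_0\ge1$. We fix
$$\gamma=1/(4C_0),\qquad H=\lfloor\gamma tl\rfloor.$$

**Proposition 7** *There is a $\delta_1\in(0,1/4]$, depending only on $k$ and $c$, such that the optimal value $\mu$ of the cell program satisfies $\mu\le L^{-2\delta_1t}$ whenever $l$ is sufficiently large in terms of $k$ and $c$.*

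**Proof:**
Put $\varepsilon=\gamma/(72c)$, take $\eta$ from Proposition 6, and let $\rho=\eta/(4k+4)$. Choose a power of two $K$ that is large enough for Proposition 6 and satisfies
$$\frac3K\le\frac{\rho^2}{16},\qquad\frac{4\sqrt k}{\rho^2}\cdot\frac{3\ln(2K)+3}{K}\le\varepsilon.\tag{3}$$
Take the corresponding $J$. Let $l$ be so large that $H\ge\gamma tl/2\ge2t\log(2K)$.

Let $p$ be optimal, with $\mu>0$. We extend $p$ to all cells $A$ of depth at most $H$. If $\hat A\in\mathcal C$ is the cell of type $(\min\{l_q,l\})_q$ containing $A$, give $A$ the values of $\hat A$ multiplied by $\operatorname{vol}A/\operatorname{vol}\hat A$. Since the weights are multiples of $1/L$, we have $G(z(A))=G(z(\hat A))$, and (a)–(e) remain valid.

*Boxes.* A *box* $B$ is a product of intervals whose $q$-th side is divided into $N_q$ dyadic intervals of equal length, its *pieces*, where $K<N_q\le2K$. The unit cube is a box with $N_q=2K$. Cutting the sides of a box at boundaries of pieces yields smaller boxes: on each new side we halve the pieces until there are more than $K$.

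A box is *active* if $\operatorname{vol}B>2^{-H/2}$. The products of pieces of an active box are cells of depth at most $H/2+t\log(2K)\le H$. Summing over these cells defines $p$ on $B$ and on all boxes cut from $B$. By (a), these values are consistent under further cutting.

Let $B$ be active with $p(B)>0$. Some cell in $B$ has positive mass, so $G(z(B))$ is disconnected by (d) and monotonicity. As $z(B)$ is the corner of a cell of depth at most $H$, the components of $G(z(B))$ belong to $\mathcal K$.

*A random process.* We start at the unit cube. In each step we cut the current box $B$ and move to a part $B'$ with probability $p(B')/p(B)$. The *cost* of the step is $\ln(\operatorname{vol}B/\operatorname{vol}B')$. We stop at the first inactive box.

The steps are grouped into rounds. During a round, $\mathcal U$ denotes the set of components of $G(z(B_0))$, where $B_0$ is the first box of the round.

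To choose the step at $B$, consider the following experiment. Draw $U\in\mathcal U$ uniformly. Then draw a product $A$ of pieces of $B$ and an edge $e\in\partial U$ with probability $p(A,U,e)/p(B)$. Let $X_q\in\{0,\dots,N_q-1\}$ be the position of $A$ on side $q$. By (b), $X$ is independent of $U$, and $B'$ is distributed like the part containing $A$. Put
$$\alpha_q=\Pr(w_q(e)>0),\qquad r_q=\Pr\bigl(w_q(e)>0,\ X_q\in\{0,N_q-1\}\bigr).$$
We have $\sum_q\alpha_q\le k$. The quantity $p(B)\alpha_q$ is additive in $B$, so $\alpha_q$ is a martingale within a round.

We take the first applicable step among the following.

- **Type 1.** If $X$ is not $J$-uniform, choose a violating set $S$ and cut the sides in $S$ into their pieces.
- **Type 2.** If $r_q\ge\rho(\alpha_q+1/t)$ for some $q$, cut off the first and the last piece of that side.
- **Type 3.** Otherwise cut at the random sets $P_q$ of Proposition 6. This ends the round.

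Every step multiplies the volume by at most $1-1/(2K)$, so the number of steps is bounded. Let $\tau_i$ be the expected number of steps of type $i$.

*Steps of type 3.* Here $\sum_qr_q\le\rho(k+1)=\eta/4$. Let $u_q$ be the length of the pieces on side $q$. For $U\in\mathcal U$ define a $k$-condition $\varphi_U$ as follows. An edge $e\in\partial U$ gives the term with the bounds
$$j_q=\lceil(w_q(e)-z_q(B))/u_q\rceil\qquad\text{for all $q$ with }w_q(e)>z_q(B).$$
We omit the term if some $j_q\ge N_q$.

By (c), the edge drawn in the experiment satisfies $j_q\le X_q+1$. Except with probability $\eta/4$, we also have $1\le X_q\le N_q-2$ wherever this edge has nonzero weight. Then its term has not been omitted, and $\varphi_U^+(X)$ holds.

By Markov's inequality, $\Pr(\neg\varphi_U^+(X))\le\eta$ for at least three quarters of the sets $U$. For each of these, $\varphi_U(Z)$ holds with probability at least $3/4$ by Proposition 6. In that event $G(z(B'))$ contains an edge leaving $U$, because $z_q(B')=z_q(B)+Z_qu_q$.

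So in expectation at least half of the sets in $\mathcal U$ are joined to another one, and $G(z(B'))$ has at most $\frac34|\mathcal U|$ components in expectation. By Jensen's inequality, $\ln|\mathcal U|$ drops by at least $1/4$ in expectation when the round ends. It follows that $\tau_3\le4\ln n$. By Proposition 6 these steps have expected total cost at most $4\varepsilon t\ln n$.

*Steps of type 2.* Consider
$$\Psi=\sum_q\sqrt{t\alpha_q}\le t\sqrt k.$$
By concavity, no summand increases in expectation within a round. In a step of type 2 on side $q$, the vector $X$ is $J$-uniform. Hence the two end pieces have total probability $\pi\le3/K$. By the Cauchy–Schwarz inequality and (3), the new value $\alpha_q'$ satisfies
$$\mathbb E\sqrt{\alpha_q'}\le\sqrt{\pi r_q}+\sqrt{\alpha_q-r_q}\le\Bigl(\frac\rho4+1-\frac\rho2\Bigr)\sqrt{\alpha_q}.$$
Since $t\alpha_q\ge tr_q\ge\rho$, the step lowers $\Psi$ by at least $\rho^2/4$ in expectation. Given its first box, a round therefore contains at most $4t\sqrt k/\rho^2$ such steps in expectation.

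Each of them has expected cost at most
$$\pi\ln(2K)+\ln\frac{N_q}{N_q-2}\le\frac{3\ln(2K)+3}{K}.$$
By (3), their expected cost per round is at most $\varepsilon t$. The expected number of rounds is at most $4\ln n+1$.

*Steps of type 1.* Each costs at most $J\ln(2K)$. The total cost of the process is at least $\frac H2\ln2\ge\frac\gamma4t\ln L$. The other two types contribute in expectation at most
$$\varepsilon t(8\ln n+1)\le9c\varepsilon t\ln L=\tfrac\gamma8t\ln L.$$
Hence
$$\tau_1\ge\frac{\gamma t\ln L}{8J\ln(2K)}.$$

Finally consider $\ln(p(B)/\operatorname{vol}B)$. It starts at $\ln\mu$, and by (e) it never exceeds 0. Given the cuts of a step, its expected increase is the relative entropy of the distribution $p(B')/p(B)$ with respect to $\operatorname{vol}B'/\operatorname{vol}B$. This is nonnegative, and in a step of type 1 it is at least $2/K^2$ by Pinsker's inequality. Therefore
$$\ln\frac1\mu\ge\frac{2\tau_1}{K^2}\ge\frac{\gamma}{4K^2J\ln(2K)}\,t\ln L.\qquad□$$

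**Algorithm 1**

Step 1  Compute an optimal solution $p$ of the cell program.

Step 2  List the corners $z(A)$ for all $A\in\mathcal C$.

Step 3  For every $A\in\mathcal C$ with $p(A)=\operatorname{vol}A$, list all points of $A$ whose coordinates are multiples of $1/L$.

**Theorem 3** *Under the assumptions of this subsection, and for $l$ sufficiently large in terms of $k$ and $c$, Algorithm 1 lists at most $L^{(1-\delta_1)t}$ points, among them all pareto vectors. It takes time $L^{(1-\delta_1)t}(nmtl)^{O(1)}$.*

**Proof:**
Let $x$ be a pareto vector not listed in Step 2. By minimality of $x$, the graph $G(z(A))$ is disconnected for every $A\in\mathcal C$ containing $x$. For each $U\in\mathcal K$ choose an edge $e_U\in\partial U$ of the connected graph $G(x)$. Put $p_x(A)=p_x(A,U,e_U)=1$ if $x\in A$, and let all other values be 0.

Then $p_x$ satisfies the homogeneous constraints (a)–(d). If (e) were strict for all cells containing $x$, we could add a small positive multiple of $p_x$ to $p$. This would contradict optimality, so $x$ is listed in Step 3.

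By (a), the values $p(A)$ over the cells of one type sum to $\mu$. Step 3 therefore lists at most $\Lambda\mu L^t\le\Lambda L^{(1-2\delta_1)t}$ points. Moreover $|\mathcal C|^{C_0}\le\Lambda^{C_0}L^{t/4}$. Since $\Lambda=(l+1)^t$, both bounds follow for large $l$. □

### 3.3 General bottleneck functions

We now drop the restriction on the number of nonzero weights. Let the weights lie in $\{0,\dots,D-1\}$, and let $m\le D^c$ with $c\ge1$. Choose a power of two $L$ with $D\le L^2<4D$, and write every weight with two digits in base $L$. Put $k=\lceil12c\rceil$, and note that $n\le m+1\le L^{3c}$.

**Algorithm 2**

Step 1  For every set $S$ of at least $Q/2$ criteria and every nonempty set $E'$ of at most $Q/k$ edges, list all two-digit vectors $x$ such that, for each $q\in S$, the numbers $x_q$ and $\max_{e\in E'}w_q(e)$ have the same leading digit.

Step 2  For every set $S$ of fewer than $Q/2$ criteria, all values $x_q$ $(q\in S)$ and all leading digits $h_q$ $(q\notin S)$:

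- a) Delete every edge with $w_q(e)>x_q$ for some $q\in S$, or with a leading digit above $h_q$ for some $q\notin S$.
- b) Delete every edge whose leading digit equals $h_q$ for more than $k$ criteria $q\notin S$.
- c) If the remaining graph is connected, apply Algorithm 1 to the criteria $q\notin S$ with weights $\max\{0,w_q(e)-h_qL\}/L$. For each point $y$ returned, list $x$ with $x_q=(h_q+y_q)L$ for $q\notin S$.

Step 3  Keep the listed vectors $x$ for which $G(x)$ is connected but becomes disconnected when any one coordinate is decreased by 1.

**Theorem 4** *For every $c\ge1$ there are $\delta_2>0$ and $D_0$ with the following property. If $D\ge D_0$, the weights lie in $\{0,\dots,D-1\}$ and $m\le D^c$, then there are at most $D^{(1-\delta_2)Q}$ pareto vectors. Algorithm 2 computes them in time $D^{(1-\delta_2)Q}(mQD)^{O(1)}$.*

**Proof:**
Let $x=f(F)$ be a pareto vector. Call $e\in F$ *high* at $q$ if $w_q(e)$ and $x_q$ have the same leading digit. Start with $S=\emptyset$. As long as some edge of $F$ is high at more than $k$ criteria outside $S$, select it and add these criteria to $S$. At most $Q/k$ edges are selected.

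If finally $|S|\ge Q/2$, then Step 1 lists $x$, with $E'$ the set of selected edges. Otherwise consider the pass of Step 2 that belongs to $S$ and the digits of $x$. No edge of $F$ is deleted. The new objective vector of $F$ is a pareto vector of the smaller instance, because a tree dominating $F$ there would also dominate it in the original instance. So $x$ is listed, by Theorem 3 with $3c$ in place of $c$. Step 3 keeps exactly the pareto vectors.

There are at most $(m+1)^{Q/k}\le L^{Q/4}$ sets $E'$, so Step 1 lists at most $2^QL^{7Q/4}$ vectors. In Step 2 let $t=Q-|S|>Q/2$. Each $S$ gives $L^{2Q-t}$ passes with at most $L^{(1-\delta_1)t}$ vectors each. The total is at most
$$2^{Q+1}L^{2Q-\delta_1Q/2}\le16^QD^{(1-\delta_1/4)Q}.$$
For large $D_0$ this is at most $D^{(1-\delta_2)Q}$ with $\delta_2=\delta_1/8$. The running time is bounded in the same way. □

For lex-MO solutions no assumption on the range of the weights is needed.

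**Theorem 5** *For every $c\ge1$ there is a $\delta>0$ such that every instance with $Q$ bottleneck objectives on a graph with at most $Q^c$ edges has $O((Q!)^{1-\delta})$ optimal vectors. All of them, each with a lex-MO spanning tree, can be computed deterministically in time $O((Q!)^{1-\delta})$. The implied constants depend on $c$.*

**Proof:**
We may assume $Q\ge D_0$. Given a nonincreasing vector $v$, we test whether some tree has $\Theta(f(F))\le v$. Delete all edges with a weight above $v_1$, and round every other weight up to the nearest entry of $v$. This does not change the answer. If the graph is now disconnected, the answer is no. Otherwise at most $Q$ different weights remain. We replace them by their ranks, apply Theorem 4 with $D=Q$, and inspect the pareto vectors.

Let $\Theta^*$ be the lex-MO value. Once $\Theta_1^*,\dots,\Theta_{i-1}^*$ are known, $\Theta_i^*$ is the least weight $y$ for which
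$$(\Theta_1^*,\dots,\Theta_{i-1}^*,y,\dots,y)$$
is nonincreasing and passes the test. So $mQ^2$ tests determine $\Theta^*$.

Finally apply the test to $v=\Theta^*$. Every optimal vector is a pareto vector of the original instance and is unchanged by the rounding. Since rounding decreases no weight, it is also a pareto vector of the rounded instance. Thus the optimal vectors are exactly the computed vectors $x$ with $\Theta(x)=\Theta^*$, and any spanning tree of $G(x)$ attains $x$.

The time used is $Q^{(1-\delta_2)Q+O(c)}=O((Q!)^{1-\delta_2/2})$. □

## References

[1] M. Ajtai and A. Wigderson. Deterministic simulation of probabilistic constant depth circuits. In *Proceedings of FOCS*, pages 11–19, 1985.

[2] S.J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[3] R.-S. Chang and S.-J. Leu. The minimum labeling spanning trees. *Information Processing Letters*, 63:277–282, 1997.

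[4] M. Ehrgott. Lexicographic max-ordering – a solution concept for multicriteria combinatorial optimization. Preprint 268, Fachbereich Mathematik, Universität Kaiserslautern.

[5] M. Ghaffari, D.R. Karger, and D. Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In *Proceedings of SODA*, pages 1101–1114, 2017.

[6] J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. *Operations Research Letters*, 40:276–281, 2012.

[7] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

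[10] A. Kasperski and P. Zieliński. Bottleneck combinatorial optimization problems with uncertain costs and the OWA criterion. arXiv:1307.4521, 2013.

[11] L.G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[12] E.J. Kim and D. Gonçalves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.

[13] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47:675–702, 2018.

[14] H. Niederreiter. Point sets and sequences with small discrepancy. *Monatshefte für Mathematik*, 104:273–337, 1987.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, pages 373–387, 2012.

[16] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
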